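# A Model-Free Algorithm without Virtual Queues for Infinite-Horizon Average-Reward Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-QA learns an average-reward constrained Markov decision process (CMDP) with a reward Q-table, a utility Q-table and a virtual queue. This paper shows that the queue is unnecessary. A single-time-scale form of Expected SARSA, with no multiplier, frames or resets, achieves $\tilde O\big(\frac{\kappa}{\delta}(SA)^{1/4}K^{3/4}\big)$ regret and zero constraint violation with high probability, once the horizon $K$ is large enough. Here $S$ and $A$ count the states and actions, $\kappa$ is a bias span and $\delta$ is the Slater slack. The bound given for Triple-QA is $\tilde O\big(\frac\kappa\delta\sqrt{SA}K^{5/6}\big)$, in expectation. Our algorithm does not need $\delta$, and it does not need $\kappa$ if we allow $\kappa^2$ in the bound. It does need to randomize: without the queue, every rule that ranks actions by an index has linear regret or linear violation.

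## Introduction

An agent in a continuing task often has to earn reward while keeping other long-run averages, such as service rates or safety levels, above given thresholds. Average-reward CMDPs (Altman 1999) are the usual model. When the dynamics are unknown, a learner is judged by its regret and by its cumulative constraint violation.

The best rates come from algorithms that store transition data. Chen, Jain, and Luo (2022) obtain $\tilde O(K^{2/3})$ regret by linear programming and $\tilde O(\sqrt K)$ by a nonconvex program. Efficient least-squares methods achieve $\tilde O(K^{3/4})$ (Ghosh, Zhou, and Shroff 2023) and $\tilde O(K^{2/3})$ (Yu, Baek, and Lee 2026). Yu, Bae, and Lee (2026) reach $\tilde O(\sqrt K)$ in polynomial time by adding the cumulative violation to the state, given the bias spans and the Slater slack. In the tabular case, all of these keep on the order of $S^2A$ transition counts.

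Model-free algorithms keep $O(SA)$ numbers. Policy-based methods attain $\tilde O(\sqrt K)$ regret under mixing conditions on all policies, with constants that depend on those conditions (Ghosh, Zhou, and Shroff 2023). To our knowledge, the best model-free bound in terms of the span of the benchmark policy alone is the $\tilde O(K^{5/6})$ bound for Triple-QA (Wei, Liu, and Ying 2022).

Much of the design of Triple-QA serves its virtual queue, which acts as a Lagrange multiplier. The queue changes the objective that the tables are learning, so it is frozen during long frames, and the tables are reset after each frame. Primal methods (Xu, Liang, and Lan 2021) avoid multipliers, but they also steer by a global estimate of the constraint value. The queue of Triple-QA is unusual, however: it is fed by entries of the utility table and never sees an observed utility. This suggests a question.

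*Is the third Q needed, or can the two tables enforce a long-run constraint by themselves, with each decision based only on the entries at the current state?*

We show that the tables suffice. With a suitable step size, their visit-weighted sum already accounts for everything the agent has collected. Removing the queue also improves the regret (Table 1). The guarantee bounds the violation on every time window, depends logarithmically on the number of constraints, and does not require the observed state to be Markov.

| Algorithm | Stores | Constraint enforced by | Regret |
|---|---|---|---|
| Chen, Jain, and Luo (2022) | transition data | linear program | $\tilde O(K^{2/3})$ |
| Yu, Baek, and Lee (2026) | transition data | multiplier | $\tilde O(K^{2/3})$ |
| Yu, Bae, and Lee (2026) | transition data | augmented state | $\tilde O(\sqrt K)$ |
| Triple-QA | $O(SA)$ numbers | virtual queue | $\tilde O(\frac\kappa\delta\sqrt{SA}K^{5/6})$ |
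| **This paper**, $\kappa$ known | $O(SA)$ numbers | current state's entries | $\tilde O(\frac\kappa\delta(SA)^{1/4}K^{3/4})$ |
| **This paper**, $\kappa$ unknown | $O(SA)$ numbers | current state's entries | $\tilde O(\frac{\kappa^2}\delta(SA)^{1/4}K^{3/4})$ |

Table 1: Efficient algorithms with span-based bounds, for one constraint. The first three rows show only the dependence on $K$. The last three rows have zero violation for large $K$.

Acting on a nonlinear function of vector Q-values is an old idea in multi-objective learning (Gábor, Kalmár, and Szepesvári 1998; Siddique, Weng, and Zimmer 2020; Fan et al. 2023), with known failure modes (Vamplew et al. 2024). The closest rule is that of Gattami, Bai, and Aggarwal (2021), who randomize at each state to maximize the smallest of several Q-values. We know of no regret bound for any such rule.

Our update is Expected SARSA (van Seijen et al. 2009), with the step size of Jin et al. (2018) and the discounted approximation of Wei et al. (2020). Bonuses of order $1/t$ appear in Lee and Oh (2025). Paying a squared span for the curvature of a potential appears in Yu, Bae, and Lee (2026).

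## Preliminaries

At step $k$ the agent observes $s_k\in\mathcal S$, takes $a_k\in\mathcal A$, and moves to $s_{k+1}\sim P(\cdot|s_k,a_k)$. It receives a possibly random vector
$$\mathbf r_k=(r_k,g_{k,1},\dots,g_{k,m})\in[0,1]^{m+1}$$
with mean $\mathbf r(s_k,a_k)$. Coordinate $0$ is the reward. Coordinates $1,\dots,m$ are utilities, with thresholds $\rho_j\in[0,1]$. Both $P$ and $\mathbf r$ are unknown. Vector inequalities and the minimum $\wedge$ are coordinatewise, and $\mathbf 1$ is the all-ones vector.

Let $\mathcal J$ be the set of vectors $\sum_{s,a}\nu(s,a)\mathbf r(s,a)$, where $\nu$ ranges over distributions satisfying $\sum_a\nu(s,a)=\sum_{s',a'}P(s|s',a')\nu(s',a')$ for all $s$. The $\Delta$-tightened problem is
$$\max\{J_0:\ J\in\mathcal J,\ J_j\ge\rho_j+\Delta\text{ for }1\le j\le m\}.\tag{1}$$
Write $J^*$ for its value at $\Delta=0$. We measure performance along the sample path:
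$$\text{Regret}(k)=\sum_{i=1}^k(J^*-r_i),\qquad \text{Violation}_j(k,l)=\sum_{i=k+1}^l(\rho_j-g_{i,j}).$$
Zero violation means that $\text{Violation}_j(0,K)\le0$ for every $j$.

Let $\mathcal F_k$ be the history up to and including $a_k$.

**Definition 1.** A *certificate of span* $\kappa\ge1$ for $J\in[0,1]^{m+1}$ consists of a stationary randomized policy $\pi$, vectors $h(s)\in[-\kappa,0]^{m+1}$ and vectors $q(s,a)\le\mathbf 1$ such that, for all $k$ and $s$,
$$\mathbb E[\mathbf r_k+h(s_{k+1})\mid\mathcal F_k]\ge q(s_k,a_k),\qquad \sum_a\pi(a|s)q(s,a)\ge J+h(s).\tag{2}$$

Suppose a stationary policy has gain vector $J$ from every state and its relative value functions have span at most $\kappa$. Shifting each of these functions to have maximum zero, and setting $q=\mathbf r+Ph$, gives a certificate.

**Assumption 1.** Problem (1) is feasible for $\Delta=\delta>0$. For each $\Delta\in[0,\delta]$, some optimal $J$ has a certificate of span $\kappa$.

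The first part is Slater's condition. In the ergodic setting of Wei, Liu, and Ying (2022), the second part holds when $\kappa$ is the largest span of the tightened optimal policies, which is their parameter. We use it at a single value of $\Delta$ and assume nothing about other policies.

## Single-Time-Scale, Queue-Free SARSA

We stack the reward and utility tables into one table with entries $Q(s,a)\in\mathbb R^{m+1}$. At each step the agent plays the mixture of actions whose averaged entry has the highest score. For constraints the score is
$$f(u)=u_0-\frac\tau m\sum_{j=1}^m\psi\Big(\frac{c_j-u_j}{\tau}\Big),\qquad \psi(z)=\begin{cases}e^z-1-z,&z\ge0,\\0,&z<0,\end{cases}\tag{3}$$
where $c_j=\rho_j+\epsilon$ and $c_0=\infty$. The analysis applies to a wider class of scores.

**Definition 2.** A function $f:\mathbb R^{m+1}\to\mathbb R$ is a *$\beta$-smooth score with cap* $c\in[0,\infty]^{m+1}$ if it is concave, differentiable and nondecreasing, satisfies $f(u)=f(u\wedge c)$, and obeys
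$$f(u+d)\ge f(u)+\nabla f(u)\cdot\Big(d-\frac\beta2\|d\|_\infty^2\mathbf 1\Big)\quad\text{for all }u\text{ and all }d\ge0.\tag{4}$$

Score (3) is $(1/\tau)$-smooth by Lemma 10.

**Algorithm 1: Queue-Free SARSA**

Input: a score $f$ with cap $c$, and numbers $H\ge2$ and $\lambda\ge1$. Let $\gamma=1-1/H$ and $\alpha_t=H/(H+t-1)$.

Initialize $Q(s,a)=H\mathbf 1$, $V(s)=H(\mathbf 1\wedge c)$ and $n(s,a)=0$. For $k=1,\dots,K$:

1. Choose a distribution $\pi_k$ on $\mathcal A$ that maximizes $f\big(\frac1H\sum_a\pi_k(a)Q(s_k,a)\big)$.
2. Let $v_k=\sum_a\pi_k(a)Q(s_k,a)$, and set $V(s_k)\leftarrow v_k\wedge Hc$.
3. Draw $a_k\sim\pi_k$, and observe $\mathbf r_k$ and $s_{k+1}$.
4. Increase $n(s_k,a_k)$ by one. Let $t$ be its new value and $b_k=\lambda\alpha_t$.
5. Set $Q(s_k,a_k)\leftarrow(1-\alpha_t)Q(s_k,a_k)+\alpha_t\big(\mathbf r_k+b_k\mathbf 1+\gamma V(s_{k+1})\big)$.

The algorithm stores $O((m+1)SA)$ numbers. Line 1 is a concave maximization in $A$ variables. When $m=1$ the entries span a polygon, so two actions suffice. Line 5 uses the stored value $V(s_{k+1})$, which may be old.

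For a confidence level $p\in(0,1)$, let
$$\iota=\ln\frac{4(m+1)SAK}{p},\qquad \xi=\Big(\frac{SA}K\Big)^{1/4}.$$

**Theorem 1.** *Let Assumption 1 hold, with $m\ge1$ and $K\ge9SA$. Fix $\sigma\ge1$, and run Algorithm 1 with score (3) and*
$$H=\xi^{-2},\qquad\lambda=\sigma/\xi,\qquad\tau=\sigma\xi,\qquad\epsilon=60\sigma\iota\xi.$$
*Suppose $\Delta:=(60\sigma+\kappa^2/\sigma)\iota\xi\le\delta$. Then, with probability at least $1-p$, for all $j$ and all $0\le k<l\le K$,*
$$\text{Regret}(l)\le\frac{2\Delta K}{\delta},\qquad \text{Violation}_j(k,l)\le\epsilon\,\big(K-(l-k)\big).$$
*In particular, the algorithm has zero violation.*

The last two rows of Table 1 correspond to $\sigma=\kappa$ and $\sigma=1$. With $\sigma=\kappa$, the theorem needs $K$ of order $SA(\kappa\iota/\delta)^4$, whereas Triple-QA needs order $(SA)^3(\kappa/\delta)^6$ up to logarithms.

The same algorithm handles other scores.

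**Theorem 2.** *Let $f$ be any $\beta$-smooth score, and let $J$ have a certificate of span $\kappa$. Put*
$$\zeta=\frac{\kappa^2\iota}{2\lambda}+\frac{\beta\kappa^2}{2H},\qquad E=12\sqrt{HK\iota}+43\lambda SAH\iota.\tag{5}$$
*With probability at least $1-p$, for every $1\le k\le K$,*
$$f\Big(\frac1k\sum_{i\le k}\mathbf r_i+\Big(\frac Ek+\frac{2\kappa}H\Big)\mathbf 1\Big)\ge f(J-\zeta\mathbf 1).$$

If $f$ is also $1$-Lipschitz in the sup norm and $K\ge8SA$, then $H=\lambda=(K/SA)^{1/3}$ gives
$$K\Big(f(J)-f\Big(\frac1K\sum_{i\le K}\mathbf r_i\Big)\Big)\le\tilde O\big((1+\beta)\kappa^2(SA)^{1/3}K^{2/3}\big).$$
Smooth concave objectives therefore have the exponent that Wei et al. (2020) obtain for a scalar reward.

## Proof of the Main Theorems

### Notations

We write $Q_k,V_k,n_k$ for the tables after step $k$. Let $\hat Q_k=Q_{k-1}(s_k,a_k)$ be the selected entry before its update. The visit-weighted table is
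$$T_k=\frac1H\sum_{s,a}n_k(s,a)Q_k(s,a),\qquad T_0=0.$$
The algorithm never computes $T_k$. For a vector $J$ with a certificate, define
$$x=J-\zeta\mathbf 1,\qquad\Omega=\{y\in\mathbb R^{m+1}:f(y/H)\ge f(x)\}.$$
The set $\Omega$ is convex and upward closed. Lemmas 3–6 are proved in the supplementary material.

### Regret Analysis

We split the regret as
$$\text{Regret}(k)=k(J^*-J_0)+(kJ_0-T_{k,0})+\Big(T_{k,0}-\sum_{i\le k}r_i\Big).\tag{6}$$

The second term calls for optimism. We do not ask each coordinate of the table to overestimate its counterpart. We ask only that the vector stay in a fixed convex set, a property that survives averaging over old and new targets.

**Lemma 3.** *With probability at least $1-(m+1)SAKe^{-\iota}$, for all $k\le K$ and all $(s,a)$,*
$$V_k(s)-h(s)\in\Omega\qquad\text{and}\qquad Q_k(s,a)+2\kappa\mathbf 1\in\Omega.$$

The weights $n_k(s,a)/k$ sum to one, so Lemma 3 gives
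$$f\Big(\frac{T_k}k+\frac{2\kappa}H\mathbf 1\Big)\ge f(x).\tag{7}$$

For the third term, we apply a Lyapunov drift argument to the tables themselves.

**Lemma 4.** *Fix a coordinate and omit its index. For a convex nondecreasing function $\varphi$ on $[0,\infty)$, let*
$$L_k=\sum_{s,a}\Big(\gamma+\frac{n_k(s,a)}H\Big)\varphi(Q_k(s,a))+\gamma\sum_{s\ne s_{k+1}}\varphi(V_k(s)).$$
*On every sample path,*
$$L_k-L_{k-1}\le\frac1H\varphi\big(H(\mathbf r_k+b_k)\big)-\gamma\big(\varphi(\hat Q_k)-\varphi(v_k)\big).$$

For $\varphi(z)=z$, the last term has mean zero, and equality holds unless the cap is active. The tables thus accumulate the observed utilities, which is the job of a queue. A related identity links the sum of the Q-table to the reward-rate estimate in Differential Q-learning (Wan, Naik, and Sutton 2021).

For $\varphi(z)=z^2$, the lemma bounds the variance caused by randomization, much as the law of total variance does in Azar, Osband, and Munos (2017). The two cases together give the next lemma.

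**Lemma 5.** *With probability at least $1-3(m+1)e^{-\iota}$, for all $0\le k<l\le K$,*
$$\sum_{i=k+1}^l\mathbf r_i\ge T_l-T_k-E\mathbf 1.$$

Lemmas 3 and 5 hold together with probability at least $1-p$, and we work on this event. Lemma 5, inequality (7) and the monotonicity of $f$ prove Theorem 2.

For Theorem 1, let $J$ be the solution of (1) given by Assumption 1. Mixing solutions of the $0$-tightened and $\delta$-tightened problems shows that $J^*-J_0\le\Delta/\delta$, as in Lemma 2 of Wei, Liu, and Ying (2022). The parameters satisfy
$$H\ge3,\qquad\lambda=\tau H,\qquad\lambda SAH=\sigma\xi K,\qquad\sqrt{HK}\le\xi K,\qquad\iota\ge4.$$
With $\beta=1/\tau$, this yields
$$E\le55\sigma\iota\xi K,\qquad\zeta\le\kappa^2\iota\xi/\sigma.\tag{8}$$
Since $\epsilon+\zeta\le\Delta\le\delta\le1$, we have
$$J_j\ge c_j+\zeta\quad(1\le j\le m),\qquad\zeta\le1,\qquad\tau\le1.\tag{9}$$
Hence $f(x)=J_0-\zeta$. Also $\zeta\le1$ forces $\kappa^2\le2\lambda$, so $2\kappa/H\le3\lambda/H=3\tau$.

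Because $f(u)\le u_0$, inequality (7) bounds the second term of (6) by $k(\zeta+3\tau)$. Lemma 5 bounds the third by $E$. Therefore
$$\text{Regret}(k)\le\frac{\Delta K}\delta+K(\zeta+3\tau)+E\le\frac{\Delta K}\delta+\Delta K\le\frac{2\Delta K}\delta.$$

### Constraint Violation Analysis

The exponential penalty and the cap confine each utility entry to a narrow band.

**Lemma 6.** *With $H,\lambda,\tau$ as in Theorem 1, suppose that (9) and the event of Lemma 3 hold. Then every visited pair satisfies*
$$c_j-2\tau\iota\le Q_{k,j}(s,a)/H\le c_j+2\tau\qquad(1\le j\le m).$$

It follows that $T_{l,j}\ge l(c_j-2\tau\iota)$ and $T_{k,j}\le k(c_j+2\tau)$. Lemma 5 and (8) now give
$$\sum_{i=k+1}^lg_{i,j}\ge(l-k)c_j-3\tau\iota K-E\ge(l-k)c_j-58\sigma\iota\xi K.\tag{10}$$
Substituting $c_j=\rho_j+\epsilon$ completes the proof of Theorem 1. ∎

We record three consequences of the proof.

*Expected violation.* By (10), the total violation is at most $-2\sigma\iota\xi K\le-2$ on the good event. With $p=1/K$, the expected violation is therefore nonpositive as well.

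*No Slater condition.* Suppose only that an optimal $J$ of the original problem has a certificate of known span $\kappa$. Take $\sigma=\kappa$ and $c_j=\rho_j-\zeta$, and discard the constraints with $\rho_j<\zeta$. If $\kappa\iota\xi\le1$, then (9) holds. The argument above then bounds the regret and every window's violation by $60\kappa\iota(SA)^{1/4}K^{3/4}$. If $\kappa\iota\xi>1$, this bound is trivial.

*Non-Markov states.* Lemmas 3–6 use the environment only through (2). Thus $s_k$ may be a summary of the history, as in the unconstrained work of Dong, Van Roy, and Zhou (2022). The dynamics may even be adversarial, subject to (2). Any certified $J$ with $J_j\ge\rho_j+\Delta$ for all $j\ge1$ gives zero violation and total reward at least $K(J_0-\Delta)$.

## Randomization Is Necessary

Triple-QA picks a single action by an index and relies on its queue to alternate between actions. One might hope to keep this form and replace the queue by a nonlinear index.

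Define an *index variant* of Algorithm 1 by letting $\pi_k$ be a point mass on the action that maximizes $I(Q(s_k,a),n(s_k,a))$, with ties going to the smaller label. The function $I$, the discount, the cap, the common initial value, and the count-dependent step sizes and bonuses are arbitrary. All of them may depend on $K$.

**Theorem 7.** *For every $K$ and every index variant, there is a deterministic CMDP with one state, two actions, $\rho=1/2$ and $\delta\ge1/8$ on which the regret or the total violation is at least $K/16$.*

*Proof.* Consider three actions with reward–utility pairs
$$X=(1,\tfrac14),\qquad Y=(\tfrac12,1),\qquad Z=(0,\tfrac58).$$
Each pair of them, labeled in this order, is an instance with slack at least $1/8$.

With one state, line 5 bootstraps from the entry just played. The index of action $a$ after $t$ plays is therefore a number $I_a(t)$ that does not depend on the other action. Let $N=\lceil K/2\rceil$. Let $a$ minimize $\min_{0\le t<N}I_a(t)$ among the three actions, with ties going to the latest in the order.

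Against either opponent, $a$ cannot be played at its minimizing count until the opponent has been played $N$ times. So either $a$ is played fewer than $N$ times, or the opponent is played at least $N$ times. In both cases $a$ is played at most $K/2$ times.

- If $a=X$, use $\{X,Y\}$. Then $J^*=5/6$, and the average reward is at most $3/4$.
- If $a=Y$, use $\{Y,Z\}$. Then $J^*=1/2$, and the average reward is at most $1/4$.
- If $a=Z$, use $\{X,Z\}$. Then the average utility is at most $7/16$. ∎

## Conclusion

In average-reward CMDPs, the reward and utility tables can enforce long-run constraints without a virtual queue, provided that the agent maximizes a smooth score over mixtures of actions. This removes the second time scale and the resets, and it improves the span-based model-free regret from $\tilde O(K^{5/6})$ to $\tilde O(K^{3/4})$. The rate remains above the $\tilde O(\sqrt K)$ achieved with a stored model. We have not shown that $3/4$ is the best exponent for queue-free algorithms.

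# Supplementary Materials

## Auxiliary Lemmas

The first two lemmas are standard.

**Lemma 8.** *Let $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$. For $t\ge1$,*
$$\sum_{i\le t}\alpha_t^i=1,\qquad\sum_{i\le t}(\alpha_t^i)^2\le\alpha_t\le\sum_{i\le t}\alpha_t^i\alpha_i.$$
*Moreover, $\sum_{t\le K}\alpha_t\le H\iota$ and $\sum_{t\ge1}\alpha_t^2\le2H$.*

*Proof.* The weights sum to one because $\alpha_1=1$. Since $\alpha_t^i/\alpha_t^{i+1}=i/(H+i-1)\le1$, each weight is at most $\alpha_t^t=\alpha_t$. Also $\alpha_i\ge\alpha_t$ for $i\le t$. This proves the display. Comparison with integrals bounds the last two sums by $1+H\ln K$ and $1+H$. ∎

**Lemma 9.** *Let $(X_i)$ be martingale differences with $|X_i|\le1/2$. With probability at least $1-e^{-\iota}$, we have $\sum_{i\le k}X_i\le\sum_{i\le k}X_i^2+\iota$ for all $k$.*

*Proof.* The product $\prod_{i\le k}(1+X_i)$ is a nonnegative martingale with mean one. Apply Ville's inequality, together with $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

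**Lemma 10.** *Function (3) is a $(1/\tau)$-smooth score with cap $c$.*

*Proof.* The function $\psi$ is convex, nondecreasing and continuously differentiable, and it vanishes on $(-\infty,0]$. So only (4) needs proof. The derivative $\psi'$ is nondecreasing and locally Lipschitz, and $\psi''\le\psi'+1$ almost everywhere. Hence, for $t\ge0$,
$$\psi(z-t)\le\psi(z)-t\psi'(z)+\tfrac12t^2(\psi'(z)+1).$$
Apply this with $z_j=(c_j-u_j)/\tau$ and $t=d_j/\tau$. The second-order terms reduce $f$ by at most
$$\frac{\|d\|_\infty^2}{2\tau}\Big(1+\frac1m\sum_j\psi'(z_j)\Big)=\frac{\|d\|_\infty^2}{2\tau}\,\nabla f(u)\cdot\mathbf 1.\qquad∎$$

## Detailed Proof

### Proof of Lemma 3

Write $\zeta=\zeta_1+\zeta_2$ for the two terms in (5).

Fix a pair $(s,a)$ with visit times $k_1<k_2<\cdots$, and let $X_i=\mathbf r_{k_i}+h(s_{k_i+1})$. Each coordinate of $X_i$ lies in an interval of length $1+\kappa\le2\kappa$. The variables $X_i-\mathbb E[X_i|\mathcal F_{k_i}]$, set to zero for visits that do not occur, are martingale differences.

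Apply the Azuma–Hoeffding inequality for each pair, each coordinate and each $t\le K$. By (2) and Lemma 8, with the stated probability,
$$\sum_{i\le t}\alpha_t^iX_i\ge q(s,a)-\kappa\sqrt{2\alpha_t\iota}\,\mathbf 1\ge q(s,a)-(\lambda\alpha_t+\zeta_1)\mathbf 1\tag{11}$$
whenever the $t$-th visit occurs. The last step is the AM–GM inequality.

Since $\Omega$ is convex and contains $Hx$,
$$x+\gamma\Omega\subseteq\Omega.\tag{12}$$
We prove by induction over the assignments made by the algorithm that
$$V(s)-h(s)\in\Omega,\qquad Q(s,a)\in q(s,a)-\zeta_1\mathbf 1+\gamma\Omega.\tag{13}$$

*Initialization.* Since $x\le\mathbf 1$, both $H\mathbf 1$ and $H(\mathbf 1\wedge c)$ lie in $\Omega$. The claims follow from $h\le0$, $q\le\mathbf 1$ and $H\mathbf 1=\mathbf 1+\gamma H\mathbf 1$.

*Line 2.* Let $s=s_k$ and $d=-h(s)\in[0,\kappa]^{m+1}$. Let $\bar v=\sum_a\pi(a|s)Q(s,a)$, where $\pi$ is the policy of the certificate. By (13), (2) and (12),
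$$\bar v+d-\zeta_2\mathbf 1\in x+\gamma\Omega\subseteq\Omega.$$
Put $F(y)=f(y/H)$ and $\theta=\nabla F(v_k)\ge0$. The point $v_k$ maximizes $F$ on the convex hull of the entries at $s$, and this hull contains $\bar v$. Hence $\theta\cdot(\bar v-v_k)\le0$. Using (4), then this inequality, then concavity,
$$\begin{aligned}F(v_k+d)&\ge F(v_k)+\theta\cdot(d-\zeta_2\mathbf 1)\\&\ge F(v_k)+\theta\cdot(\bar v+d-\zeta_2\mathbf 1-v_k)\\&\ge F(\bar v+d-\zeta_2\mathbf 1)\ \ge\ f(x).\end{aligned}$$
Since $d\ge0$, we have $((v_k\wedge Hc)+d)\wedge Hc=(v_k+d)\wedge Hc$. Capping $v_k$ therefore leaves $F(v_k+d)$ unchanged, and the first claim in (13) is preserved.

*Line 5.* By induction, the value read at the $i$-th visit to $(s,a)$ equals $h(s_{k_i+1})+\omega_i$ for some $\omega_i\in\Omega$. Let $\bar\omega=\sum_{i\le t}\alpha_t^i\omega_i\in\Omega$. After the $t$-th visit,
$$Q(s,a)=\sum_{i\le t}\alpha_t^i\big(\mathbf r_{k_i}+\lambda\alpha_i\mathbf 1+\gamma h(s_{k_i+1})\big)+\gamma\bar\omega.\tag{14}$$
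We have $\gamma h\ge h$. So Lemma 8 and (11) give $Q(s,a)\ge q(s,a)-\zeta_1\mathbf 1+\gamma\bar\omega$, which completes the induction.

Finally, (14) gives $Q(s,a)+2\kappa\mathbf 1\ge\mathbf 1+\gamma\bar\omega\ge x+\gamma\bar\omega$, and the last vector lies in $\Omega$ by (12). Unvisited entries equal $H\mathbf 1\in\Omega$. ∎

### Proof of Lemma 4

Let $w_t=\gamma+t/H$. For $t\ge1$ we have $w_t\alpha_t=1$ and $w_t(1-\alpha_t)=w_{t-1}-\gamma$.

Let $t=n_k(s_k,a_k)$ and $y=\mathbf r_k+b_k$. Applying convexity twice,
$$\begin{aligned}w_t\varphi(Q_k(s_k,a_k))&\le(w_{t-1}-\gamma)\varphi(\hat Q_k)+\varphi\big(y+\gamma V_k(s_{k+1})\big)\\&\le(w_{t-1}-\gamma)\varphi(\hat Q_k)+\tfrac1H\varphi(Hy)+\gamma\varphi(V_k(s_{k+1})).\end{aligned}$$
So the first sum in $L$ increases by at most
$$\tfrac1H\varphi(Hy)-\gamma\varphi(\hat Q_k)+\gamma\varphi(V_k(s_{k+1})).$$

The tables $V_k$ and $V_{k-1}$ agree outside $s_k$. The second term in $L$ therefore changes by exactly
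$$\gamma\varphi(V_k(s_k))-\gamma\varphi(V_k(s_{k+1})),$$
also when $s_{k+1}=s_k$. Add the two changes and use $V_k(s_k)\le v_k$. ∎

### Proof of Lemma 5

Fix a coordinate. Since $0\le\mathbf r_k+b_k\le2\lambda$, induction shows that all table entries lie in $[0,B]$, where $B=2\lambda H$.

Let $D_k=\hat Q_k-v_k$. The value $v_k$ is determined before $a_k$ is drawn and is the conditional mean of $\hat Q_k$. So the $D_k$ are martingale differences with $|D_k|\le B$. By Lemma 8,
$$\sum_{k\le K}b_k\le\lambda SAH\iota,\qquad\sum_{k\le K}b_k^2\le2\lambda^2SAH.$$

First take $\varphi(z)=z^2$ in Lemma 4. Here $L_K\ge0$, $L_0\le2\gamma SAH^2$ and $\gamma\ge1/2$, so
$$\sum_{k\le K}(\hat Q_k^2-v_k^2)\le2H\sum_{k\le K}(\mathbf r_k+b_k)^2+2SAH^2\le4HK+10\lambda^2SAH^2.$$
Lemma 9 with $X_k=-v_kD_k/(4B^2)$ gives
$$-2\sum_{k\le K}v_kD_k\le\frac12\sum_{k\le K}D_k^2+8B^2\iota.$$
Since $D_k^2=\hat Q_k^2-v_k^2-2v_kD_k$, these two bounds imply
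$$\sum_{k\le K}D_k^2\le W:=8HK+84\lambda^2SAH^2\iota.$$

The number $W$ is deterministic, and $B\sqrt{\iota/W}\le1/2$. Two more applications of Lemma 9, with $X_k=\pm D_k\sqrt{\iota/W}$, yield
$$\max_{l\le K}\Big|\sum_{i\le l}D_i\Big|\le2\sqrt{W\iota}\le6\sqrt{HK\iota}+19\lambda SAH\iota.\tag{15}$$

Now take $\varphi(z)=z$. Then $0\le L_k-T_k\le2SAB=4\lambda SAH$. Summing Lemma 4 over the window gives
$$\sum_{i=k+1}^l\mathbf r_i\ge T_l-T_k-4\lambda SAH-\sum_{i=k+1}^lb_i+\gamma\sum_{i=k+1}^lD_i.$$
The last sum is at most twice (15) in absolute value, so the errors total at most $E$. We used Lemma 9 three times per coordinate, which gives the stated probability. ∎

### Proof of Lemma 6

A visited entry is an average of targets whose $j$-th coordinate is at most $2\lambda+\gamma Hc_j$. Since $\lambda/H=\tau$, this proves the upper bound.

For the lower bound, let $u=(Q_k(s,a)+2\kappa\mathbf 1)/H$ and $z=(c_j-u_j)/\tau$. Lemma 3 and (9) give $f(u)\ge J_0-\zeta\ge-1$. Since $2\kappa/H\le3\tau$, we also have $u_0\le2\lambda+3\tau\le5\lambda$. All penalties are nonnegative, so
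$$\psi(z)\le\frac{m(u_0+1)}\tau\le\frac{6m\lambda}\tau=6mH.$$

If $z\ge2$, then $e^z\le2\psi(z)\le12mH\le4mK\le e^\iota$, because $K\ge H^2\ge3H$. So $z\le\iota$ in every case. Therefore
$$Q_{k,j}(s,a)/H\ge c_j-\tau\iota-3\tau\ge c_j-2\tau\iota.\qquad∎$$

## The Choices of the Hyper-parameters

Up to logarithms, the error per step is
$$\tau+\frac{\kappa^2}{\tau H}+\frac{\kappa^2}\lambda+\frac{\lambda SAH}K+\sqrt{\frac HK}.$$
The five terms come from the width of the penalty, its curvature, sampling noise, the bonuses and the randomization of actions.

The first two balance at $\tau=\kappa/\sqrt H$, where they have order $\kappa/\sqrt H$. The next two balance at $\lambda=\kappa\sqrt{K/(SAH)}$, where they have order $\kappa\sqrt{SAH/K}$ and dominate the fifth. Equating the two orders gives $H=\sqrt{K/(SA)}$ and an error of order $\kappa(SA/K)^{1/4}$. Replacing $\kappa$ by $\sigma$ in $\tau$ and $\lambda$ gives the parameters of Theorem 1.
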